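# The Limits of Lagrangean Duality for Degree-Bounded Steiner Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Könemann and Ravi used Lagrangean duality to approximate degree-bounded minimum spanning trees. For a degree bound $B$ and any fixed $\epsilon>0$, their tree has maximum degree $O(B+\log n)$ and costs at most $1+\epsilon$ times the value of the dual. They asked whether their results extend to Steiner trees, and named the NP-hardness of the Lagrangean subproblem as the main obstacle. We show that this guarantee fails for Steiner trees even if the subproblem is solved exactly. For a constant $\kappa>0$, we construct $n$-node instances with costs 0 and 1 and degree bound 3 in which every Steiner tree of maximum degree at most $n^{\kappa/\log\log n}$ costs more than $1.013$ times the value of the dual. We also show that every Ruzsa–Szemerédi graph with $t$ induced matchings of linear size yields a polynomial-size instance with a constant gap up to degree $\Omega(t)$.

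## 1. INTRODUCTION

### 1.1 Motivation and formulation

A multicast tree has to reach a given set of recipients, and it may use other hosts as relays. Each host can forward only a few copies of a packet. A natural way to respect this limit is to put a price on each copy and then look for a cheapest tree. When every host is a recipient, suitable prices lead to a tree that is both cheap and of low degree. In this paper we ask whether the same holds in the presence of relays.

We are given an undirected graph $G=(V,E)$ on $n$ nodes, nonnegative edge costs $c$, and a set of *terminals*. A *Steiner tree* is a tree in $G$ that contains all terminals. We write $\delta_T(v)$ for the degree of $v$ in $T$, which is zero if $v\notin T$, and $\Delta(T)$ for the maximum degree. Let $\mathtt{opt}_B$ be the least cost of a Steiner tree with $\Delta(T)\le B$. Dualizing the degree constraints gives the lower bound

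$$\mathtt{opt}_{LD(B)}=\max_{\lambda\ge0}\ \min_{T}\Big\{c^\lambda(T)-B\sum_{v\in V}\lambda_v\Big\},\qquad\text{(LD(B))}$$

where $c^\lambda(uv)=c(uv)+\lambda_u+\lambda_v$ and the minimum is over all Steiner trees.

By linear programming duality, $\mathtt{opt}_{LD(B)}$ is the least expected cost of a random Steiner tree in which each node has expected degree at most $B$. It is therefore at least as strong as any bound obtained by adding the constraints $x(\delta(v))\le B$ to a convex relaxation of the Steiner tree problem.

### 1.2 Previous work and our results

For spanning trees, Könemann and Ravi [11] compute optimum multipliers $\lambda$ for the relaxed bound $(1+\omega)B$. They then search among the minimum spanning trees under $c^\lambda$ for one of low degree. For fixed $\omega>0$, their proof gives degree $O(B+\log n)$ and cost at most $(1+1/\omega)\,\mathtt{opt}_{LD(B)}$. Goemans [9] later achieved cost $\mathtt{opt}_{LD(B)}$ with degree $B+2$, and Singh and Lau [18] reduced the degree to $B+1$. Linhares and Swamy [13] developed the Lagrangean argument for other polytopes.

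The extension to Steiner trees is the first open question of [11]. Lau and Singh [12] gave an algorithm by a different route. They round the cut relaxation to a Steiner tree of degree at most $B+3$ and cost at most $2\,\mathtt{opt}_{LD(B)}$. This leaves open whether the exact dual supports a factor close to 1, as it does for spanning trees.

The known lower bounds do not decide this question. The integrality gaps of Steiner tree relaxations (see, e.g., [19]) arise without degree bounds, where the dual has no gap. The $96/95$ hardness of approximation [4] does not imply a gap, since $\mathtt{opt}_{LD(B)}$ is itself hard to compute. The gap for crossing spanning trees in [1] constrains general edge sets. A complete bipartite graph with the terminals on one side gives a gap of about $1+1/D$ for trees of degree $D$, but this vanishes for $D=\log n$.

Our main result is a constant gap that survives far beyond polylogarithmic degrees. We are not aware of an earlier gap for (LD(B)) that stays bounded away from 1 as the permitted degree grows.

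**THEOREM 1.** *There is a constant $\kappa>0$ such that, for infinitely many $n$, there is an $n$-node instance with costs in $\{0,1\}$ and the following properties. It has a Steiner tree of maximum degree 3, and every Steiner tree $T$ with $\Delta(T)\le n^{\kappa/\log\log n}$ satisfies*

1. *$c(T)>1.013\ \mathtt{opt}_{LD(B)}$ for every $B\ge3$, and*
2. *$c^\lambda(T)>1.01\,\min_{T'}c^\lambda(T')$ for every $B\ge4$ and every optimum solution $\lambda$ of (LD(B)).*

Part 1 and [12] place the best cost factor attainable against the dual with degree $O(B+\log n)$ between $1.013$ and $2$. Part 2 shows that the algorithm of [11] fails when it is given an exact Steiner tree oracle. No choice among the optimum, or nearly optimum, solutions of the subproblem has low degree. Both parts are unconditional statements about the dual. They do not assert hardness of approximation relative to $\mathtt{opt}_B$.

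Our second result ties the degree threshold to extremal graph theory. A *Ruzsa–Szemerédi graph* [17] is a graph whose edges are partitioned into induced matchings.

**THEOREM 2.** *There is a constant $\kappa'>0$ with the following property. Suppose that the edges of some $N$-node graph can be partitioned into $t\ge1$ induced matchings, each of size at least $\gamma N>0$. Then there is an instance with $N^{O(1)}$ nodes that has a Steiner tree of maximum degree 3, and in which every Steiner tree $T$ with $\Delta(T)\le\gamma t/2$ satisfies $c(T)\ge(1+\kappa'\gamma)\,\mathtt{opt}_{LD(3)}$.*

Fischer et al. [7] constructed such graphs with constant $\gamma$ and $t=N^{\Omega(1/\log\log N)}$. Theorem 2 turns any asymptotic improvement of this exponent into a larger degree threshold, with an unspecified constant in place of $1.013$.

### 1.3 Technique: Reflections in Gaussian space

Our instance has $t$ cheap trees, one for each *color*. The tree of a color saves cost through a large matching of that color, and it overloads nodes that belong to that color alone. Averaging over the colors removes the overload. A single tree of low degree, however, can use only a small part of each matching.

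We therefore need to make it impossible to mix the colors. Each matching pairs points of Gaussian space with their mirror images in a hyperplane. A sparse conflict graph forbids the use of two points that are noisy copies of each other. A single reflection moves a halfspace to its complement and so avoids almost all conflicts. We show that small pieces of many nearly orthogonal reflections leave a set almost unchanged once noise is applied. A large mixed matching must then contain a conflict.

Several ingredients come from earlier work. Nearly orthogonal directions are used to build induced matchings in [7; 8]. Geometric noise graphs and hypercontractivity underlie the integrality gaps of [6; 10]. The encoding of covering constraints by terminals follows [3].

Section 2 reduces our task to a question about colored matchings. Section 3 describes the instance for Theorem 1, and Section 4 analyzes it. Section 5 proves Theorem 2.

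## 2. COLORED MATCHINGS

Both theorems use the following intermediate problem.

**DEFINITION 1.** *A* template *consists of a finite set $P$, a family $\mathcal H$ of nonempty subsets of $P$ (repetitions are allowed), a set $X\subseteq P$, matchings $M_1,\dots,M_t$ on $X$ with $2t\le|X|$, and a number $\beta\in(0,1]$.*

The edges of $M_a$ have *color* $a$. Edges of different colors are regarded as distinct, even if they have the same ends.

**DEFINITION 2.** *A* selection *is a pair $(O,M)$, where $O\subseteq P$ meets every set of $\mathcal H$, and $M$ is a matching of colored edges none of which meets $O$. Its value is*

$$\mathrm{val}(O,M)=|\mathcal H|+2|X|+|O\setminus X|-\beta|M|.$$

### 2.1 The graph of a template

We first define a graph $G^\circ$ with the following nodes:

- a root terminal $z_0$;
- a non-terminal $p$ for each $p\in P$, adjacent to $z_0$;
- a terminal $z_S$ for each $S\in\mathcal H$, adjacent to all $p\in S$;
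- a terminal $z_x$ for each $x\in X$, adjacent to $x$;
- a non-terminal $q_e$ for each colored edge $e=xy$, adjacent to $z_x$, $z_y$ and $z_0$.

The edges $q_ez_0$ cost $2-\beta$, and all other edges cost 1.

We obtain $G$ by expanding nodes of $G^\circ$ into paths of zero-cost edges. Each $p\in P$ becomes a path with one node for each edge at $p$. The root becomes a path of terminals, called the *backbone*, with one node for each edge $z_0p$ and with additional nodes called *hubs*.

To define the hubs, split each $M_a$ into at most $\lceil |X|/(2t)\rceil\le|X|/t$ groups of at most $t$ edges. Each group gets its own hub. For every edge $e$ of the group, the edge $q_ez_0$ now ends at this hub.

### 2.2 Trees and selections

**LEMMA 1.** *The graph $G$ has a Steiner tree of maximum degree at most 3. Moreover, let $(O_a,M_a')$ be selections with $M'_a\subseteq M_a$ for $a=1,\dots,t$, and let $L$ be their average value. Then for every $\lambda\ge0$,*

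$$\min_T c^\lambda(T)\le L+3\sum_v\lambda_v. \tag{1}$$

*In particular, $\mathtt{opt}_{LD(B)}\le L$ for all $B\ge3$.*

**Proof:** Given a selection $(O,M)$, build a tree as follows. Take the backbone, and attach to it the path of every element of $O\cup(X\setminus V(M))$. Attach each $z_S$ to one element of $O\cap S$, and attach $z_x$ to $x$ for each $x\in X\setminus V(M)$. Finally, take the three edges at $q_e$ for each $e\in M$. This Steiner tree costs

$$|\mathcal H|+|O\setminus X|+2(|X|-2|M|)+(4-\beta)|M|=\mathrm{val}(O,M).$$

All nodes other than hubs have degree at most 3. The degree of a hub is at most 2 plus the number of edges of its group that lie in $M$. The selection $(P,\emptyset)$ proves the first claim.

Now pick $a$ uniformly at random and use the tree of $(O_a,M'_a)$. Its expected cost is $L$. Each hub has expected degree at most $2+t/t=3$. Taking the expectation of $c^\lambda$ gives (1). ■

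**LEMMA 2.** *For every Steiner tree $T$ of $G$ there is a selection $(O,M)$ such that $\mathrm{val}(O,M)\le c(T)$ and $M$ has at most $\Delta(T)|X|/t$ edges of each color.*

**Proof:** The image of $T$ in $G^\circ$ is connected and contains all terminals. Let $T^\circ$ be a spanning tree of this image, rooted at $z_0$, and let $O=P\cap V(T^\circ)$. Since $T^\circ$ contains each $z_S$, the set $O$ meets each $S\in\mathcal H$.

Let $M^+$ consist of the colored edges $e=xy$ for which both $z_x$ and $z_y$ are children of $q_e$. It is a matching because each node has only one parent. Let $M$ consist of the edges of $M^+$ that avoid $O$. For $e\in M^+$ the parent of $q_e$ must be $z_0$, so $T$ contains the edge from $q_e$ to its hub. Each color has at most $|X|/t$ hubs, which gives the bound on the colors.

For the cost, let each non-root node of $T^\circ$ pay for the edge to its parent. Every payment is at least 1.

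- The nodes $z_S$ and the nodes of $O\setminus X$ pay at least $|\mathcal H|+|O\setminus X|$.
- For $e=xy\in M^+$, the nodes $z_x,z_y,q_e$ pay $4-\beta$. If $e\notin M$, a node of $O\cap\{x,y\}$ raises this to at least 4.
- For $x\in X\setminus V(M^+)$, the parent of $z_x$ is either $x$ or a node $q_e$ with no other child. Together, $z_x$ and its parent pay at least 2.

No node is counted twice, and the total is at least $\mathrm{val}(O,M)$. ■

## 3. THE INSTANCE

In this section we construct the template for Theorem 1. Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$. A *$\rho$-correlated pair* is a pair $(x,\rho x+\sqrt{1-\rho^2}\,Z)$, where $x$ and $Z$ are independent with law $\mu$.

We fix the following constants, none of which depends on $m$.

- Let $\epsilon=10^{-4}$.
- Choose $\rho\in(0,1)$ so that a one-dimensional $\rho$-correlated pair $(g,g')$ has $\Pr[g>0>g']\le\epsilon/20$.
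- Choose $K\ge2$ so that $\Pr[g>K-1]\le\epsilon$.
- Let $\theta\in(0,1)$ be the constant given by Lemma 6 below for $\rho$, $K$ and $\eta=0.002$.

Throughout, $m$ is sufficiently large.

### 3.1 Cells and matchings

Divide the real line into $m^4$ intervals of equal Gaussian measure. Their products divide $\mathbb R^m$ into $N=m^{4m}$ *cells* $C_1,\dots,C_N$, each of measure $1/N$. A cell is *regular* if none of its factors is among the first $m^2$ or the last $m^2$ intervals.

**PROPOSITION 1.** *The irregular cells have total measure at most $2/m$. Every regular cell has diameter at most $1/m$.*

**Proof:** The first claim is a union bound over the coordinates. If $z$ lies in a factor of a regular cell, then $\Pr[g>|z|]\ge1/m^2$. Since $\Pr[g>|z|]\le\frac12e^{-z^2/2}$, the Gaussian density at $z$ is at least $1/(2m^2)$. So each factor has length at most $2/m^2$, and the diameter is at most $2m^{-3/2}\le1/m$. ■

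Let $t=\lfloor e^{\theta^2m/4}\rfloor$, and note that $t\le N$. Choose unit vectors $u_1,\dots,u_t$ with $|u_a\cdot u_b|\le\theta$ for all $a\ne b$. Random vectors in $\{\pm1/\sqrt m\}^m$ work with positive probability, because each pair fails with probability at most $2e^{-\theta^2m/2}$. Let

$$\sigma_a(x)=x-2(u_a\cdot x)u_a$$

be the reflection along $u_a$. It preserves $\mu$.

The template has $P=X=\{i^+,i^-:1\le i\le N\}$ and $\beta=1$. We call $i^+j^-$ a *candidate* for color $a$ if $C_i$ and $C_j$ are regular and

$$C_i\subseteq\{x:0<u_a\cdot x\le K\},\qquad C_j\subseteq\{x:u_a\cdot x<0\},\qquad\sigma_a(C_i)\cap C_j\ne\emptyset.$$

Let $M_a$ be a maximum matching of candidates for color $a$.

**LEMMA 3.** *$|M_a|\ge(1/2-2\epsilon)N$ for every color $a$.*

**Proof:** Give the candidate $i^+j^-$ the weight $N\mu(\sigma_a(C_i)\cap C_j)$. These weights form a fractional matching.

Suppose that $1/m<u_a\cdot x\le K-1$, and that $x$ and $\sigma_a(x)$ lie in regular cells $C_i$ and $C_j$. By Proposition 1, $i^+j^-$ is a candidate. The set of such points $x$ has measure at least $1/2-\epsilon-5/m$. So the total weight is at least $(1/2-2\epsilon)N$. The candidates form a bipartite graph, and hence there is an integral matching at least this large. ■

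### 3.2 The conflict graph

The family $\mathcal H$ is the edge set of a bipartite multigraph on $X$. It contains the edge $i^+i^-$ for every $i$. In addition, it contains ten random edges $i^+j^-$ for every $i$, all drawn independently. To draw one, take a $\rho$-correlated pair $(x,x')$ conditioned on $x\in C_i$, and let $C_j$ be the cell containing $x'$. Thus $|\mathcal H|=11N$, and

$$\mathrm{val}(O,M)=15N-|M|. \tag{2}$$

For $I,J\subseteq\{1,\dots,N\}$, let $C_I=\bigcup_{i\in I}C_i$, and let $I^+$ and $J^-$ be the corresponding subsets of $X$. For a $\rho$-correlated pair $(x,x')$, put

$$\pi(I,J)=\Pr[x\in C_I,\ x'\in C_J].$$

**LEMMA 4.** *With positive probability, both of the following hold.*

1. *The number of edges of $\mathcal H$ with both ends in $V(M_a)$, averaged over the colors $a$, is at most $\epsilon N$.*
2. *If $I^+\cup J^-$ is independent in $\mathcal H$ and $|I|\ge0.31N$, then $\pi(I,J)<0.3\,|I|/N$.*

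**Proof:** No edge $i^+i^-$ has both ends in $V(M_a)$, since a cell cannot lie on both sides of a hyperplane. A random edge has both ends in $V(M_a)$ only if $u_a\cdot x>0>u_a\cdot x'$. The expected number of such edges is at most $10N\cdot\epsilon/20$. By Markov's inequality, property 1 holds with probability at least $1/2$.

If $I^+\cup J^-$ is independent, then $I\cap J=\emptyset$. There are $3^N$ disjoint pairs $(I,J)$. Fix one with $|I|\ge0.31N$ and $\pi(I,J)\ge0.3|I|/N$. By the inequality of arithmetic and geometric means, the probability that no random edge joins $I^+$ to $J^-$ is

$$\prod_{i\in I}\big(1-N\pi(\{i\},J)\big)^{10}\le\Big(1-\frac{N\pi(I,J)}{|I|}\Big)^{10|I|}\le0.7^{\,3.1N}.$$

Since $3\cdot0.7^{3.1}<0.994$, property 2 fails with probability at most $0.994^N<1/2$. ■

We fix an $\mathcal H$ with both properties. Our instance is the graph $G$ of this template. Since $\beta=1$, all its costs are 0 or 1.

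## 4. ANALYSIS

We now prove Theorem 1. We first determine the value of the dual almost exactly. The rest of the section bounds the cost of trees of low degree.

### 4.1 The value of the dual

**LEMMA 5.** *For every $B\ge3$ we have $14.5N\le\mathtt{opt}_{LD(B)}\le14.501N$. If $B\ge4$ and $\lambda$ is optimum for (LD(B)), then $\min_Tc^\lambda(T)\le14.504N$.*

**Proof:** In any selection $(O,M)$, the set $V(M)$ is independent in $\mathcal H$. So it contains at most one of $i^+$ and $i^-$ for each $i$, and $|M|\le N/2$. By Lemma 2 and (2), every Steiner tree costs at least $14.5N$. The choice $\lambda=0$ gives the lower bound.

For each edge of $\mathcal H$ inside $V(M_a)$, delete from $M_a$ an edge that covers one of its ends. Call the remaining matching $M'_a$. Then $(X\setminus V(M'_a),M'_a)$ is a selection. By Lemmas 3 and 4, the average size of $M'_a$ is at least $(1/2-3\epsilon)N$. So Lemma 1 applies with $L\le14.501N$, which gives the upper bound.

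Finally, let $\lambda$ be optimum for some $B\ge4$. By (1),

$$14.5N\le\mathtt{opt}_{LD(B)}\le14.501N-(B-3)\sum_v\lambda_v .$$

Hence $\sum_v\lambda_v\le0.001N$, and a second application of (1) proves the last claim. ■

### 4.2 Background: Gaussian noise

Inner products and norms of functions are taken with respect to $\mu$, and all functions are measurable. For $0<r<1$ and $s=\sqrt{1-r^2}$, the *noise operator* is

$$U_rf(y)=\mathbb E\,f(ry+sZ),\qquad Z\sim\mu.$$

We use the following standard facts [15, Chapter 11]. The operator $U_r$ is self-adjoint, preserves integrals, and commutes with orthogonal maps. It satisfies $U_rU_{r'}=U_{rr'}$. In particular,

$$\langle f,U_\rho f\rangle=\|U_{\sqrt\rho}f\|_2^2\ge\Big(\int f\,d\mu\Big)^2. \tag{3}$$

We also need Nelson's hypercontractive inequality.

**THEOREM 3.** *[14] $\|U_rf\|_2\le\|f\|_{1+r^2}$.*

Shifting the Gaussian density by a vector $v$ gives, for bounded $\varphi$,

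$$U_r\varphi\big(y+\tfrac srv\big)-U_r\varphi(y)=\mathbb E\big[\varphi(ry+sZ)\,\psi_v\big],\qquad\text{where }\psi_v=e^{v\cdot Z-|v|^2/2}-1. \tag{4}$$

The Gaussian moment generating function gives

$$\mathbb E[\psi_v\psi_{v'}]=e^{v\cdot v'}-1. \tag{5}$$

If $0\le\varphi\le1$, then (4), (5) and the Cauchy–Schwarz inequality yield a bound that does not depend on the dimension:

$$|U_r\varphi(y)-U_r\varphi(y')|\le\big(e^{|y-y'|^2/(1-r^2)}-1\big)^{1/2}. \tag{6}$$

### 4.3 Trees of low degree: Mixing reflections

The next lemma is the main step. Cut a set into small pieces, and reflect each piece in its own hyperplane. If the pieces lie near their hyperplanes and the normals are nearly orthogonal, then no smoothed function can tell the result from the original set.

**LEMMA 6.** *For all $\rho\in(0,1)$ and $K,\eta>0$ there is a $\theta\in(0,1)$ such that the following holds for all $m$ and $t$. Let $u_1,\dots,u_t\in\mathbb R^m$ be unit vectors with $|u_a\cdot u_b|\le\theta$ for $a\ne b$, and let $\sigma_a$ be the reflection along $u_a$. Let $f_1,\dots,f_t\ge0$ satisfy $\sum_af_a\le1$. Suppose that each $f_a$ has integral at most $\theta$ and vanishes outside $\{x:|u_a\cdot x|\le K\}$. Then for every $\varphi:\mathbb R^m\to[0,1]$,*

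$$\Big|\sum_a\langle f_a\circ\sigma_a-f_a,\ U_\rho\varphi\rangle\Big|\le\eta .$$

**Proof:** Put $r=\sqrt\rho$, $s=\sqrt{1-\rho}$, $h=U_r\varphi$ and $g_a=U_rf_a$. Then $0\le h\le1$, $g_a\ge0$ and $\sum_ag_a\le1$. Since $U_r$ is self-adjoint and commutes with $\sigma_a$, the sum in the lemma equals

$$\int\sum_ag_a(y)\,\big(h(\sigma_ay)-h(y)\big)\,d\mu(y). \tag{7}$$

We first truncate the functions $g_a$. Choose $K'>0$ so that a standard normal variable exceeds $K'$ in absolute value with probability at most $\eta/2$. Let $F_a=\{y:|u_a\cdot y|>K+K'\}$. Let $w_a$ be zero on $F_a$ and equal to $g_a$ elsewhere. Wherever $f_a$ is nonzero we have $U_r\mathbf 1_{F_a}\le\eta/2$. Therefore

$$\sum_a\int(g_a-w_a)\,d\mu=\sum_a\langle f_a,U_r\mathbf 1_{F_a}\rangle\le\eta/2 .$$

So replacing each $g_a$ by $w_a$ changes (7) by at most $\eta/2$.

Next, fix $y$ and put $v_a=-\frac{2r}{s}(u_a\cdot y)u_a$, so that $\sigma_ay=y+\frac srv_a$. Whenever $w_a(y)\ne0$, we have $|v_a|\le\tau$, where $\tau=2(K+K')/s$. By (4), the Cauchy–Schwarz inequality and (5),

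$$\begin{aligned}\Big(\sum_aw_a(y)\big(h(\sigma_ay)-h(y)\big)\Big)^2&\le\mathbb E\Big(\sum_aw_a(y)\psi_{v_a}\Big)^2\\&=\sum_{a,b}w_a(y)w_b(y)\big(e^{v_a\cdot v_b}-1\big)\\&\le e^{\tau^2}\sum_aw_a(y)^2+e^{\theta\tau^2}-1 .\end{aligned} \tag{8}$$

The last step uses $|u_a\cdot u_b|\le\theta$ for $a\ne b$, and $\sum_aw_a(y)\le1$.

It remains to bound the diagonal terms. Since $0\le f_a\le1$, Theorem 3 gives

$$\sum_a\|w_a\|_2^2\le\sum_a\|U_rf_a\|_2^2\le\sum_a\Big(\int f_a\,d\mu\Big)^{2/(1+\rho)}\le\theta^{(1-\rho)/(1+\rho)} .$$

Integrating (8) over $y$, we conclude that the absolute value of (7) is at most

$$\frac\eta2+\Big(e^{\tau^2}\theta^{(1-\rho)/(1+\rho)}+e^{\theta\tau^2}-1\Big)^{1/2}.$$

The number $\tau$ depends only on $\rho$, $K$ and $\eta$. So this bound is at most $\eta$ when $\theta$ is small enough. ■

### 4.4 Trees of low degree: The cost

**LEMMA 7.** *If $(O,M)$ is a selection and $M$ has at most $\theta N$ edges of each color, then $|M|<0.31N$.*

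**Proof:** Write $V(M)=I^+\cup J^-$ and $\alpha=|M|/N=|I|/N$. Let $f_a$ be the indicator function of the union of those cells $C_i$ for which $M$ covers $i^+$ by an edge of color $a$. These functions satisfy the hypotheses of Lemma 6, and their sum is $\mathbf 1_{C_I}$. Put $h=U_\rho\mathbf 1_{C_I}$. Lemma 6 and (3) give

$$\sum_a\langle f_a\circ\sigma_a,h\rangle\ge\langle\mathbf 1_{C_I},h\rangle-0.002\ge\alpha^2-0.002. \tag{9}$$

An edge $i^+j^-\in M$ of color $a$ contributes the integral of $h$ over $\sigma_a(C_i)$ to the left side of (9). The sets $\sigma_a(C_i)$ and $C_j$ intersect, and each has measure $1/N$ and diameter at most $1/m$. By (6), the integrals of $h$ over these two sets differ by at most $0.001/N$ when $m$ is large. Summing over $M$ gives

$$\pi(I,J)=\langle\mathbf 1_{C_J},h\rangle\ge\alpha^2-0.003 .$$

If $\alpha\ge0.31$, then $\alpha^2-0.3\alpha\ge0.0031$, and so $\pi(I,J)>0.3\alpha$. Since $I^+\cup J^-$ is independent in $\mathcal H$, this contradicts Lemma 4. ■

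**Proof of Theorem 1:** A Steiner tree of maximum degree 3 exists by Lemma 1. Let $T$ be any Steiner tree with $\Delta(T)\le\theta t/2$. Since $|X|=2N$, Lemma 2 gives a selection of value at most $c(T)$ with at most $\theta N$ edges of each color. By Lemma 7 and (2),

$$c^\lambda(T)\ge c(T)>14.69N\qquad\text{for all }\lambda\ge0 .$$

We have $14.69>1.013\cdot14.501$ and $14.69>1.01\cdot14.504$. Both inequalities of the theorem now follow from Lemma 5.

The number $n$ of nodes lies between $N$ and $O(Nt)$, so $\log n=\Theta(m\log m)$. Hence $\theta t/2=e^{\Omega(m)}\ge n^{\kappa/\log\log n}$ for a suitable constant $\kappa>0$. ■

## 5. RUZSA–SZEMERÉDI GRAPHS

In this section we prove Theorem 2. An arbitrary Ruzsa–Szemerédi graph has no geometry from which to draw conflicts. Instead, we use a PCP of proximity [2] to force the matched nodes to lie almost entirely within one induced matching.

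### 5.1 A formula that enforces one color

We need Dinur's assignment tester. It is stated in [5] for binary constraints over a constant alphabet. Writing each constraint as a constant number of clauses gives the following form, where dist denotes Hamming distance.

**THEOREM 4.** *[5] There is a constant $\epsilon_0>0$ with the following property. Let a circuit of size $s\ge N$ accept the nonempty set $\mathcal L\subseteq\{0,1\}^N$. Then there is a 3CNF formula of size $s^{O(1)}$, in input variables $\xi_1,\dots,\xi_N$ and auxiliary variables, such that*

1. *every $\xi\in\mathcal L$ extends to a satisfying assignment, and*
2. *every assignment violates at least an $\epsilon_0\,\mathrm{dist}(\xi,\mathcal L)/N$ fraction of the clauses.*

Let $A_a\subseteq\{1,\dots,N\}$ be the node set of the $a$-th induced matching. Let $\mathcal L$ consist of the incidence vectors of $A_1,\dots,A_t$. As $t\le N^2$, Theorem 4 gives a formula $\Phi$ of size $N^{O(1)}$. After repeating all its clauses equally often, we may assume that $\Phi$ has $k=WN\ge2t$ clauses, where $W$ is an integer.

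We now bound the number of occurrences of each variable as in [16]. Give every occurrence of a variable its own copy. For each input variable $\xi_v$, add $W$ *extra copies* $\xi_{v,1},\dots,\xi_{v,W}$. On the copies of each variable, place a bounded-degree expander in which every set $Y$ of at most half the copies has at least $|Y|$ outgoing edges. For each expander edge, add two clauses that force its ends to be equal.

The resulting formula $\Psi$ has $O(k)$ variables and clauses, and each variable occurs $O(1)$ times.

**LEMMA 8.** *Suppose that an assignment violates $\ell$ clauses of $\Psi$. Then, for some color $a$, at most $(1+2/\epsilon_0)\ell$ extra copies $\xi_{v,w}$ with $v\notin A_a$ are true.*

**Proof:** Give each variable of $\Phi$ the majority value of its copies. By expansion, at most $\ell$ copies in total disagree with their majority. So the majority assignment violates at most $2\ell$ clauses of $\Phi$. By Theorem 4, its input part is within distance $2\ell N/(\epsilon_0k)=2\ell/(\epsilon_0W)$ of the incidence vector of some $A_a$. Each differing input variable has $W$ extra copies. Adding the at most $\ell$ copies that disagree with their majority proves the lemma. ■

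### 5.2 The template

**Proof of Theorem 2:** Let $X=\{1,\dots,N\}\times\{1,\dots,W\}$, so that $|X|=k$. Let $M_a$ consist of $W$ copies of the $a$-th induced matching, one for each value of the second coordinate. Then $|M_a|\ge\gamma k$. Let $P$ consist of $X$ and both literals of every variable of $\Psi$. The family $\mathcal H$ contains

- the set $\{z,\bar z\}$ for each variable $z$ of $\Psi$;
- the set of literals of each clause of $\Psi$;
- the set $\{(v,w),\ \xi_{v,w}\}$ for each $(v,w)\in X$.

We choose the constant $\beta$ below. Let $Q$ be the sum of $|\mathcal H|+2|X|$ and the number of variables of $\Psi$. Then $Q=O(k)$. The graph of this template has $N^{O(1)}$ nodes, and by Lemma 1 it has a Steiner tree of maximum degree 3.

For each color $a$, take a satisfying assignment of $\Psi$ that encodes $A_a$. Let $O_a$ consist of its true literals and of $X\setminus V(M_a)$. Then $(O_a,M_a)$ is a selection, and Lemma 1 gives

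$$\mathtt{opt}_{LD(3)}\le Q-\beta\gamma k. \tag{10}$$

Now let $T$ be a Steiner tree with $\Delta(T)\le\gamma t/2$, and let $(O,M)$ be the selection from Lemma 2. Then $M$ has at most $\gamma k/2$ edges of each color. Suppose that $O$ contains both literals of exactly $d$ variables, so that

$$\mathrm{val}(O,M)=Q+d-\beta|M|.$$

Set a variable to true exactly when its positive literal lies in $O$. Since $O$ meets every clause, each violated clause contains one of these $d$ variables. So only $O(d)$ clauses are violated. By Lemma 8, there is a color $a$ such that at most $Cd$ extra copies $\xi_{v,w}$ with $v\notin A_a$ are true. Here $C\ge1$ is an absolute constant, and we take $\beta=1/C$.

If $(v,w)\in V(M)$, then $(v,w)\notin O$, and so $\xi_{v,w}$ is true. Hence all but at most $Cd$ edges of $M$ have both ends in $A_a\times\{1,\dots,W\}$. These edges have color $a$, because the $a$-th matching is induced. It follows that $|M|\le Cd+\gamma k/2$, and

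$$c(T)\ge Q+d-\beta|M|\ge Q-\beta\gamma k/2 .$$

Comparing this with (10) and using $Q=O(k)$ completes the proof. ■

## 6. CONCLUSIONS

### 6.1 Summary and remarks

We showed that the Lagrangean dual of the degree-bounded Steiner tree problem has a constant gap, even when a degree bound of 3 may be exceeded by a factor of $n^{\Omega(1/\log\log n)}$. The intractability of the subproblem is therefore not the only obstacle to extending [11]. For spanning trees, a distribution with low expected degrees can always be replaced by one tree of low degree at no extra cost [9; 18]. For Steiner trees this is false. The same lower bounds hold for Steiner forests and Steiner networks, which contain Steiner trees as a special case.

Zero costs are not needed for part 1 of Theorem 1. The trees used in Lemma 5 contain only $O(N)$ edges of cost zero. So we may subdivide each edge of cost 1 into a sufficiently large constant number of edges, and then give every edge cost 1.

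### 6.2 Extensions and open questions

We do not expect the constant $1.013$ to be tight. What is the least cost factor, relative to $\mathtt{opt}_{LD(B)}$, at which degree $O(B+\log n)$ can always be achieved? Does the gap reach 2 for general Steiner networks?

It would also be interesting to find a converse to Theorem 2. Must every instance with a constant gap at large degrees contain a structure of Ruzsa–Szemerédi type? Finally, both of our constructions rely on expansion. We do not know whether a constant gap persists at large degrees in planar graphs.
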